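\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill $\square$\par\medskip}

\begin{document}

\title{The Lipschitz threshold and the exact modulus of continuity for the joint spectral radius between the conventional and the max algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max algebraic joint spectral radius (JSR) of a compact set of nonnegative $n\times n$ matrices is locally Lipschitz continuous wherever it is positive. The conventional JSR is not. We locate the transition among the algebras with addition $(a^p+b^p)^{1/p}$, $1\le p\le\infty$: the Lipschitz property holds if and only if $p\geq n$. In this range we find the best Lipschitz constant for the $n$th power of the JSR under a given bound on the entries. For every $p$, including the conventional case $p=1$, we determine the exact modulus of continuity under such a bound, and exhibit matrices attaining it. We also show that the JSR is absolutely continuous along $C^{n-1,1}$ curves of finite tuples of nonnegative matrices, with optimal integrability of the derivative. Finally, we prove that the max algebraic Lipschitz property extends to continuous kernels on compact metric spaces, while H\"older continuity does not. For uniformly bounded and uniformly Lipschitz kernels on $[0,1]^d$, the modulus of continuity has exact order $(\log(1/\varepsilon))^{-1/d}$.
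\end{abstract}

\section{Introduction}

The dependence of the joint spectral radius (JSR) on the underlying set of matrices governs the robustness of stability for difference inclusions. In the conventional algebra, the JSR is locally Lipschitz continuous at irreducible sets \cite{Wirth,Koz}, and for nonnegative matrices it is enough that the associated graph be strongly connected \cite{MasWir}. A Jordan block shows that some such hypothesis is needed. For general compact sets of $n\times n$ matrices, Epperlein and Wirth \cite{EppWir} proved pointwise H\"older continuity and conjectured local H\"older continuity of order $1/n$. This was recently confirmed by Colbrook and Stepaniants \cite[Theorem 2.3]{ColSte}. If two compact sets of real or complex matrices are bounded by $L$ and lie at Hausdorff distance $\varepsilon$, both in the spectral norm, then their radii differ by at most
\begin{equation}\label{eq:CS}
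n(2n+1)\,L^{1-1/n}\varepsilon^{1/n}.
\end{equation}

Guglielmi, Mason and Wirth \cite[Section 5]{GMW} found that the max algebraic JSR $\mu$ behaves better. It is locally H\"older continuous of order $1/n$ everywhere, and it is locally Lipschitz continuous wherever it is positive, \emph{with no irreducibility hypothesis}. They also proposed the study of infinite dimensional versions of their results. Their proof uses the fact that $\mu(\Psi)$ is the largest cycle mean of a single matrix, a reduction which is special to the max algebra.

In this paper, we ask how far these two continuity theorems can be taken. The conventional and max algebras are the cases $p=1$ and $p=\infty$ of the family of semirings with addition $(a^p+b^p)^{1/p}$, familiar from Maslov dequantization \cite{Lit}. Each member has a JSR $\rho_p$, defined on compact sets of nonnegative matrices. We show that the Lipschitz theorem of \cite{GMW} holds for $\rho_p$ if and only if $p\geq n$, and we determine the best constants. Suppose that $\Psi$ and $\Phi$ have entries in $[0,L]$ and lie at entrywise Hausdorff distance $\varepsilon$. We prove that
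\begin{align}
|\rho_p(\Psi)-\rho_p(\Phi)|&\le\big\|\big(L^{1-k/n}\varepsilon^{k/n}\big)_{k=1}^n\big\|_p &&(1\le p\le\infty),\label{eq:A}\\
|\rho_p(\Psi)^n-\rho_p(\Phi)^n|&\le n^{1+n/p}L^{n-1}\varepsilon &&(n\le p\le\infty).\label{eq:B}
\end{align}
Equality is attained in \eqref{eq:A} for every $n$, $p$ and $\varepsilon\le L$. The constant in \eqref{eq:B} is optimal, and no constant works when $p<n$.

To our knowledge, both inequalities also give new information about the conventional JSR of nonnegative matrices. For such matrices, \eqref{eq:A} replaces the factor $n(2n+1)$ in \eqref{eq:CS} by one that is at most $n$ and tends to the optimal value $1$ as $\varepsilon\to0$. Inequality \eqref{eq:B} says that the JSR is a locally Lipschitz function of the $n$th roots of the entries. This is stronger than H\"older continuity of order $1/n$, and it yields absolute continuity and optimal Sobolev regularity along smooth curves of finite nonnegative tuples. For a single matrix, regularity along curves follows from the theorem of Parusi\'nski and Rainer on roots of polynomials \cite{ParRai}. For a set of matrices no characteristic polynomial is available, and we argue with extremal norms instead.

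Section \ref{sec:bg} fixes the notation. We prove \eqref{eq:A} in Section \ref{sec:mod}. Section \ref{sec:lip} contains the proof of \eqref{eq:B}, the threshold $p=n$ and the application to curves. In Section \ref{sec:inf} we take up the infinite dimensional question of \cite{GMW} for continuous kernels on compact metric spaces, where the Lipschitz theorem survives and the H\"older theorem fails. Section \ref{sec:conc} lists two remaining questions.

\section{Background}\label{sec:bg}

We assume throughout that $n\geq2$. Inequalities between vectors or matrices are entrywise, $x\gg0$ means that all entries of $x$ are positive, and $\one$ is the vector of ones. We write $\|\cdot\|_p$ for the $\ell^p$ norm of a finite sequence and $\|A\|=\max_{i,j}|a_{ij}|$ for a matrix. The Hausdorff distance with respect to this matrix norm is $\Hd$. We denote by $\K$ the space of nonempty compact subsets of $\R^{n\times n}_+$, and by $\K_L$ the subspace of sets with all entries in $[0,L]$, where $L>0$.

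A norm $\nu$ on $\R^n$ is \emph{monotone} if $|x|\le|y|$ implies $\nu(x)\le\nu(y)$. Its dual norm $\nu^*$ is then monotone too. For $t>0$, the Hadamard power of $A\in\R_+^{n\times n}$ is $A^{(t)}=[a_{ij}^t]$, and $\Psi^{(t)}=\{A^{(t)}\mid A\in\Psi\}$.

\medskip\noindent\emph{From the conventional algebra to the max algebra}

For $1\le p\le\infty$ and nonnegative matrices or vectors of compatible sizes, let
\[
(A\otimes_pB)_{ij}=\big\|(a_{ik}b_{kj})_{k=1}^n\big\|_p .
\]
This product is associative. Let $\Psi_p^m$ be the set of $\otimes_p$-products of $m$ elements of $\Psi\in\K$, with $\Psi^0_p=\{I\}$, and define
\begin{equation}\label{eq:def}
\rho_p(\Psi)=\lim_{m\to\infty}\Big(\sup_{P\in\Psi_p^m}\|P\|\Big)^{1/m}.
\end{equation}
Thus $\rho_1=\rho$ is the conventional JSR and $\rho_\infty=\mu$ is the max algebraic one. For finite $p$,
\begin{equation}\label{eq:limit}
\rho_p(\Psi)=\rho(\Psi^{(p)})^{1/p},\qquad \mu(\Psi)\le\rho_p(\Psi)\le n^{1/p}\mu(\Psi).
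\end{equation}
The identity holds because $(A\otimes_pB)^{(p)}=A^{(p)}B^{(p)}$. The inequalities hold because an entry of a product of length $m$ is the $\ell^p$ norm of $n^{m-1}$ path weights. In particular $\rho_p\to\mu$ as $p\to\infty$, which is well known \cite{Fri,Pep}, and all the radii are positive on the same open set
\[
\K^{+}=\{\Psi\in\K\mid\mu(\Psi)>0\}.
\]

\noindent\emph{Cyclic matrices}

For $\gamma\geq0$, let $Z(\gamma)$ have ones in the positions $(i+1,i)$, the entry $\gamma$ in position $(1,n)$, and zeros elsewhere. Then
\begin{equation}\label{eq:Z}
\rho_p(Z(\gamma))=\gamma^{1/n}\quad(p\le\infty),\qquad
\rho_p(I+Z(\gamma))=(1+\gamma^{p/n})^{1/p}\quad(p<\infty).
\end{equation}

\section{The Exact Modulus of Continuity}\label{sec:mod}

For $0\le\varepsilon\le L$, write
\[
\omega_p(\varepsilon)=\big\|\big(L^{1-k/n}\varepsilon^{k/n}\big)_{k=1}^n\big\|_p,
\qquad
M(\varepsilon)=\begin{pmatrix}
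\varepsilon&\varepsilon&\cdots&\varepsilon\\
L&\varepsilon&\cdots&\varepsilon\\
\vdots&\ddots&\ddots&\vdots\\
L&\cdots&L&\varepsilon
\end{pmatrix}.
\]
We shall show that no perturbation of size $\varepsilon$ within $\K_L$ changes the JSR by more than the passage from $M(0)$ to $M(\varepsilon)$.

\begin{lemma}\label{lem:M}
Let $p<\infty$, $0<\varepsilon\le L$, $\theta=(\varepsilon/L)^{1/n}$ and $y_j=\theta^{-j}$. Then $M(\varepsilon)\otimes_py=\omega_p(\varepsilon)y$, and hence $\rho_p(M(\varepsilon))=\omega_p(\varepsilon)$.
\end{lemma}
\begin{proof}
The $p$th power of the $k$th entry of $M(\varepsilon)\otimes_py$ is
\[
L^p\sum_{j<k}\theta^{-jp}+L^p\sum_{j\geq k}\theta^{(n-j)p}
=\theta^{-kp}L^p\sum_{i=1}^n\theta^{ip}=y_k^p\,\omega_p(\varepsilon)^p .
\]
So $M(\varepsilon)^{(p)}$ has a positive eigenvector with eigenvalue $\omega_p(\varepsilon)^p$, which must be its spectral radius.
\end{proof}

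We next record a convexity property of the usual Rota--Strang norm \cite{RotStr}.

\begin{lemma}\label{lem:norm}
Let $p<\infty$, $\Psi\in\K$ and $r>\rho_p(\Psi)$. There is a monotone norm $\nu$ such that:
\begin{itemize}
\item[(i)] $\nu(A\otimes_px)\le r\nu(x)$ for all $A\in\Psi$ and $x\geq0$;
\item[(ii)] if $x^0,\dots,x^m\geq0$ and $z_j=\|(x_j^s)_{s=0}^m\|_p$, then $\nu(z)\le\|(\nu(x^s))_{s=0}^m\|_p$.
\end{itemize}
\end{lemma}
\begin{proof}
Set $\nu(x)=\sup_{k\geq0}\sup_{P\in\Psi_p^k}r^{-k}\|P\otimes_p|x|\,\|_p$. This is finite, is at least $\|x\|_p$, and satisfies (i). Each term of the supremum has the form $(\sum_jc_j|x_j|^p)^{1/p}$ with $c_j\geq0$. It is therefore a monotone seminorm satisfying (ii) with equality. Taking the supremum gives the claim.
\end{proof}

The ordering of the coordinates of a switched trajectory can change at every step. In the next proof we order them by their size accumulated over time, which allows a comparison with the fixed matrix $M(\varepsilon)$.

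\begin{theorem}\label{thm:mod}
For $1\le p\le\infty$ and $0\le\varepsilon\le L$,
\[
\max\big\{|\rho_p(\Psi)-\rho_p(\Phi)|\ \big|\ \Psi,\Phi\in\K_L,\ \Hd(\Psi,\Phi)\le\varepsilon\big\}=\omega_p(\varepsilon).
\]
The maximum is attained by $\Psi=\{M(0)\}$ and $\Phi=\{M(\varepsilon)\}$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon>0$ and, by \eqref{eq:limit}, that $p<\infty$. As $M(0)$ is nilpotent, Lemma \ref{lem:M} shows that the stated pair gives the value $\omega:=\omega_p(\varepsilon)$. For the upper bound, fix $r>\rho_p(\Psi)$ and $\lambda>r+\omega$. By symmetry, it is enough to show that $\rho_p(\Phi)\le\lambda$.

Take any $B_1,\dots,B_m\in\Phi$ and define
\[
v^0=\one,\qquad v^s=\lambda^{-1}B_s\otimes_pv^{s-1},\qquad z_j=\|(v_j^s)_{s=0}^m\|_p .
\]
We will bound $\max_jz_j$ in terms of $n,p,L,\varepsilon,r,\lambda$ only. As the hypotheses are invariant under relabelling the coordinates, we may assume that $z_1\le\dots\le z_n$. Write $M=M(\varepsilon)$. We claim that
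\begin{equation}\label{eq:compare}
(\lambda-r)z\le\lambda\one+M\otimes_pz .
\end{equation}

Fix $k$, let $T=\{k,\dots,n\}$, and let $x_T$ denote $x$ with its entries outside $T$ set to zero. Choose $A_s\in\Psi$ with $\|A_s-B_s\|\le\varepsilon$. For every row $i$ we have $(B_s)_{ij}\le L=M_{kj}$ if $j\notin T$, and $(B_s)_{ij}\le(A_s)_{ij}+M_{kj}$ if $j\in T$. Minkowski's inequality gives
\[
\lambda v^s_T\le A_s\otimes_pv_T^{s-1}+c_{s-1}\one_T,\qquad\text{where } c_s=(M\otimes_pv^s)_k .
\]
Let $\nu$ be as in Lemma \ref{lem:norm} and put $g_s=\nu(v_T^s)/\nu(\one_T)$. Then $g_0=1$ and $\lambda g_s\le rg_{s-1}+c_{s-1}$. Taking $\ell^p$ norms over $0\le s\le m$, we obtain
\[
(\lambda-r)\|g\|_p\le\lambda+\|c\|_p=\lambda+(M\otimes_pz)_k .
\]
Since $z_T\geq z_k\one_T$, Lemma \ref{lem:norm}(ii) gives $\|g\|_p\geq\nu(z_T)/\nu(\one_T)\geq z_k$. This proves \eqref{eq:compare}.

Now let $y\geq\one$ be the vector of Lemma \ref{lem:M} and let $\kappa=\max_kz_k/y_k$. Then $M\otimes_pz\le\kappa\omega y$. Reading \eqref{eq:compare} at an index where the maximum is attained, we find $(\lambda-r)\kappa\le\lambda+\omega\kappa$. Hence
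\[
\lambda^{-m}\|B_m\otimes_p\cdots\otimes_pB_1\|\le\max_jv_j^m\le\max_jz_j\le\frac{\lambda\,y_n}{\lambda-r-\omega}.
\]
The right hand side does not depend on the product, so $\rho_p(\Phi)\le\lambda$.
\end{proof}

\begin{remark}\rm
The spectral norm dominates $\|\cdot\|$. For nonnegative sets and $\varepsilon\le L$, the factor $n(2n+1)$ in \eqref{eq:CS} can therefore be replaced by $\sum_{k=0}^{n-1}(\varepsilon/L)^{k/n}$. The pair $LZ(0)$, $LZ(\varepsilon/L)$ shows that no factor below $1$ is possible. In the max algebra, the exact modulus is $\omega_\infty(\varepsilon)=L^{1-1/n}\varepsilon^{1/n}$.
\end{remark}

\section{Extremal Norms and the Threshold for Lipschitz Continuity}\label{sec:lip}

The Lipschitz estimates of \cite{Wirth,Koz,MasWir} rest on bounds for the eccentricity of extremal norms, and such bounds can fail near reducible sets. We instead estimate the derivative of the JSR along extremal trajectories, in a way that is unaffected by the eccentricity.

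\medskip\noindent\emph{Extremal chains}

Until Theorem \ref{thm:lip}, all products are conventional. Let $\Theta$ be a finite set of positive matrices and let $\lambda=\rho(\Theta)$. Then $\Theta$ has a monotone \emph{extremal} norm $\nu$, meaning that $\nu(Bx)\le\lambda\nu(x)$ for all $B\in\Theta$ and all $x$ \cite{MasWir}. Indeed, for $P\in\Theta_1^k$ and $B\in\Theta$ we have $P_{ij}B_{ji}\le(PB)_{ii}\le\lambda^{k+1}$, so the construction in Lemma \ref{lem:norm} works with $r=\lambda$.

An \emph{extremal chain} of length $m$ for $(\Theta,\nu)$ consists of $B_1,\dots,B_m\in\Theta$ and nonnegative vectors $u^0,\dots,u^m$, $v^0,\dots,v^m$ with
\[
B_sv^{s-1}=\lambda v^s,\quad B_s^Tu^s=\lambda u^{s-1},\quad
\nu(v^s)\le1,\quad\nu^*(u^s)\le1,\quad(u^s)^Tv^s=1 .
\]
The next lemma is an envelope argument of Danskin type. We write $D^+$ for the upper right Dini derivative.

\begin{lemma}\label{lem:dini}
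Let $\Theta(\tau)$, $0\le\tau\le1$, consist of finitely many $C^1$ curves of positive matrices, and let $\lambda(\tau)=\rho(\Theta(\tau))$. Fix $\tau<1$ and a monotone extremal norm $\nu$ for $\Theta(\tau)$. For every $m\geq1$, one can choose $B_1(\cdot),\dots,B_m(\cdot)$ among these curves, and an extremal chain with matrices $B_s(\tau)$, such that
\[
D^+\lambda(\tau)\le\frac1m\sum_{s=1}^m(u^s)^TB_s'(\tau)\,v^{s-1}.
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(\tau)$, and let $\tau_l\downarrow\tau$ be a sequence realising $D^+\lambda(\tau)$. For each $l$, some product $P(\tau_l)=B_m(\tau_l)\cdots B_1(\tau_l)$ has $\nu$-operator norm at least $\lambda(\tau_l)^m$. By monotonicity, there are $u_l,v_l\geq0$ with $\nu^*(u_l)\le1$, $\nu(v_l)\le1$ and
\[
u_l^TP(\tau_l)v_l\geq\lambda(\tau_l)^m,\qquad\text{while}\qquad u_l^TP(\tau)v_l\le\lambda^m .
\]
Passing to a subsequence, we may assume that the same curves are used for all $l$, and that $u_l\to u$ and $v_l\to v$. As $\lambda(\cdot)$ is continuous, $u^TP(\tau)v=\lambda^m$. Subtracting the two inequalities and dividing by $\tau_l-\tau$ gives
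\[
m\lambda^{m-1}D^+\lambda(\tau)\le u^TP'(\tau)v .
\]
With all matrices evaluated at $\tau$, the vectors $v^s=\lambda^{-s}B_s\cdots B_1v$ and $u^s=\lambda^{s-m}(B_m\cdots B_{s+1})^Tu$ form an extremal chain. The product rule for $P'(\tau)$ completes the proof.
\end{proof}

For an extremal chain and $q\geq1$, define
\[
\sigma_q=\frac1m\sum_{s=1}^m\sum_{i,j}u_i^s\,(B_s)_{ij}^{1-1/q}\,v_j^{s-1}.
\]
The products $u^s_iv^{s-1}_j$ have no bound that is uniform in $\Theta$. The following proposition shows that $\sigma_n$ has one nevertheless. The scaling in its proof comes from the finite dimensional case of Lozanovskii's factorisation theorem \cite{Loz}.

\begin{proposition}\label{prop:key}
Let $\Theta$ be a finite set of matrices with entries in $(0,1]$, with a monotone extremal norm $\nu$. Along any sequence of extremal chains whose lengths tend to infinity, $\limsup\sigma_n\le n$.
\end{proposition}
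\begin{proof}
Pass to a subsequence which realises the upper limit and along which the limits
\[
F_{ij}=\lim\frac1m\sum_{s=1}^mu_i^s(B_s)_{ij}v_j^{s-1},\qquad
W_{ij}=\lim\frac1m\sum_{s=1}^mu_i^sv_j^{s-1}
\]
exist. Then $0\le F\le W$. Let $E$ be the set of pairs $e=(i,j)$ with $F_e>0$. By H\"older's inequality,
\begin{equation}\label{eq:FW}
\lim\sigma_n\le\sum_{e\in E}F_e\,(W_e/F_e)^{1/n}.
\end{equation}

We first note that $F$ is a circulation. Indeed, the chain relations give
\[
\sum_jF_{ij}-\sum_jF_{ji}=\lim\frac\lambda m\sum_{s=1}^m\big(u_i^sv_i^s-u_i^{s-1}v_i^{s-1}\big)=0 .
\]
Hence there are numbers $\varphi_C\geq0$, indexed by the simple directed cycles $C\subseteq E$ (loops included), with $F_e=\sum_{C\ni e}\varphi_C$.

Next, let $x$ maximise $\prod_jx_j$ subject to $x\geq0$ and $\nu(x)\le1$. Then $x\gg0$. If $v\geq0$ and $\nu(v)\le1$, the derivative of $\sum_j\log((1-t)x_j+tv_j)$ at $t=0$ is nonpositive, so $\sum_jv_j/x_j\le n$. If $\nu^*(u)\le1$, then $\sum_iu_ix_i\le1$. Thus the numbers $\widetilde W_{ij}=x_iW_{ij}/x_j$ satisfy
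\begin{equation}\label{eq:loz}
\sum_{i,j}\widetilde W_{ij}=\lim\frac1m\sum_{s=1}^m\Big(\sum_iu_i^sx_i\Big)\Big(\sum_j\frac{v_j^{s-1}}{x_j}\Big)\le n .
\end{equation}

Now let $C\subseteq E$ be a simple cycle of length $\ell\le n$, and let $e\in C$. Every ratio $W_f/F_f$ is at least $1$, and $W$ and $\widetilde W$ have the same product around $C$. Together with the arithmetic-geometric mean inequality, this gives
\[
\Big(\frac{W_e}{F_e}\Big)^{1/n}\le\prod_{f\in C}\Big(\frac{W_f}{F_f}\Big)^{1/\ell}
=\prod_{f\in C}\Big(\frac{\widetilde W_f}{F_f}\Big)^{1/\ell}\le\frac1\ell\sum_{f\in C}\frac{\widetilde W_f}{F_f}.
\]
Substituting in \eqref{eq:FW} and using \eqref{eq:loz}, we conclude that
\[
\lim\sigma_n\le\sum_C\varphi_C\sum_{e\in C}\Big(\frac{W_e}{F_e}\Big)^{1/n}
\le\sum_C\varphi_C\sum_{f\in C}\frac{\widetilde W_f}{F_f}=\sum_{f\in E}\widetilde W_f\le n .
\]
\end{proof}

\noindent\emph{The threshold}

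\begin{theorem}\label{thm:lip}
Let $1\le p\le\infty$.
\begin{itemize}
\item[(i)] If $p\geq n$, then for all $\Psi,\Phi\in\K_L$,
\[
|\rho_p(\Psi)^n-\rho_p(\Phi)^n|\le n^{1+n/p}L^{n-1}\,\Hd(\Psi,\Phi),
\]
and the constant cannot be reduced.
\item[(ii)] If $p<n$, then $\rho_p$ is locally H\"older continuous on $\K^+$ of order $p/n$, and of no greater order.
\end{itemize}
In particular, $\rho_p$ is locally Lipschitz continuous on $\K^+$ if and only if $p\geq n$.
\end{theorem}
\begin{proof}
(i) By homogeneity and \eqref{eq:limit}, we may assume that $L=1$ and $p<\infty$. By Theorem \ref{thm:mod} and density, we may also assume that $\Psi$ and $\Phi$ are finite sets of positive matrices. Put $\varepsilon=\Hd(\Psi,\Phi)$ and
\[
\Theta(\tau)=\big\{((1-\tau)A+\tau\hat A)^{(p)}\ \big|\ A\in\Psi,\ \hat A\in\Phi,\ \|A-\hat A\|\le\varepsilon\big\}.
\]
Then $\Theta(0)=\Psi^{(p)}$ and $\Theta(1)=\Phi^{(p)}$. Every entry $b$ of each of these curves lies in $(0,1]$ and satisfies $|b'|\le p\varepsilon b^{1-1/p}$.

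Fix $\tau<1$ and write $\lambda=\lambda(\tau)=\rho(\Theta(\tau))$. For each $m$, Lemma \ref{lem:dini} provides an extremal chain of length $m$ with $D^+\lambda\le p\varepsilon\sigma_p$. We have $b^{1-1/p}=b^{1-n/p}(b^{1-1/n})^{n/p}$ and $(u^s)^TB_sv^{s-1}=\lambda$. Since $p\geq n$, H\"older's inequality gives $\sigma_p\le\lambda^{1-n/p}\sigma_n^{n/p}$. Letting $m\to\infty$ and applying Proposition \ref{prop:key}, we obtain
\[
D^+\big(\lambda^{n/p}\big)=\frac np\,\lambda^{n/p-1}D^+\lambda\le n^{1+n/p}\varepsilon .
\]
This holds at every $\tau\in[0,1)$, and $\lambda(\cdot)$ is continuous. Hence
\[
\rho_p(\Phi)^n-\rho_p(\Psi)^n=\lambda(1)^{n/p}-\lambda(0)^{n/p}\le n^{1+n/p}\varepsilon,
\]
and the inequality follows by symmetry.

For sharpness, let $J$ be the matrix of ones. For every $p\le\infty$ we have $\rho_p(tJ)^n=n^{n/p}t^n$, whose derivative at $t=L$ is $n^{1+n/p}L^{n-1}$.

(ii) We have $\rho_p(\Psi)^p=\rho_n(\Psi^{(p/n)})^n$ and $\Hd(\Psi^{(p/n)},\Phi^{(p/n)})\le\Hd(\Psi,\Phi)^{p/n}$. By (i), $\rho_p^p$ is locally H\"older continuous of order $p/n$, and so is $\rho_p$ where it is positive. By \eqref{eq:Z}, no greater order is possible at $\{I+Z(0)\}\in\K^+$.
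\end{proof}

For $p=\infty$, part (i) says that $\mu^n$ is Lipschitz continuous on $\K_L$, which contains both the Lipschitz and the H\"older theorem of \cite{GMW}. Applying (i) with exponent $pn$ to the identity $\rho_p(\Psi)=\rho_{pn}(\Psi^{(1/n)})^n$, we get a form of the theorem that also covers the conventional JSR.

\begin{corollary}\label{cor:root}
For $1\le p\le\infty$ and $\Psi,\Phi\in\K_L$,
\[
|\rho_p(\Psi)-\rho_p(\Phi)|\le n^{1+1/p}L^{1-1/n}\,\Hd\big(\Psi^{(1/n)},\Phi^{(1/n)}\big),
\]
and the constant cannot be reduced.
\end{corollary}

\begin{example}\label{ex:sign}\rm
Nonnegativity is essential here. The matrix $\left(\begin{smallmatrix}3+\varepsilon&-1\\1&1\end{smallmatrix}\right)$ has conventional spectral radius $2$ for $\varepsilon=0$, and at least $2+\sqrt\varepsilon$ for $\varepsilon>0$. Its entries stay away from zero, so their signed roots of any fixed order move only by $O(\varepsilon)$.
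\end{example}

\subsection{Regularity along Curves}

A H\"older continuous function need not have bounded variation along a line segment. Corollary \ref{cor:root} excludes such behaviour for the JSR of finite nonnegative tuples. We use the following theorem of Ghisi and Gobbino \cite[Theorem 2.2]{GhiGob}: if $g\geq0$ is of class $C^{n-1,1}$ on $[0,1]$, then $g^{1/n}$ is absolutely continuous and its derivative lies in weak $L^{n/(n-1)}$.

\begin{theorem}\label{thm:sob}
Let $1\le p\le\infty$ and let $A_1,\dots,A_N:[0,1]\to\R_+^{n\times n}$ be of class $C^{n-1,1}$. Then
\[
f(t)=\rho_p(\{A_1(t),\dots,A_N(t)\})
\]
is absolutely continuous and $f'$ lies in weak $L^{n/(n-1)}$. In particular, $f\in W^{1,q}$ for $1\le q<n/(n-1)$.

There is an affine curve for which $f'\notin L^{n/(n-1)}$. There is also a curve, of class $C^{n-1,\beta}$ for every $\beta<1$, for which $f$ has unbounded variation.
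\end{theorem}
\begin{proof}
By Corollary \ref{cor:root}, $|f(t)-f(t')|\le C\sum_g|g(t)^{1/n}-g(t')^{1/n}|$, where $g$ runs over the finitely many entries of the curves. So $f$ is absolutely continuous and $|f'|\le C\sum_g|(g^{1/n})'|$ almost everywhere. This proves the first part.

For the second, take the single curve $Z(g(t))$, so that $f=g^{1/n}$. The choice $g(t)=t$ gives $f'\notin L^{n/(n-1)}$. The other example is of the kind used in \cite{GhiGob}. Take disjoint intervals in $[0,1]$ with lengths $w_j$ proportional to $1/(j\log^2j)$, $j\geq2$. On the $j$th interval, let $g$ be a rescaled copy of a fixed smooth bump, with height $j^{-n}$, and let $g=0$ elsewhere. Since $j^{-n}w_j^{-(n-1+\beta)}\to0$, we have $g\in C^{n-1,\beta}$ for all $\beta<1$. The variation of $g^{1/n}$ is at least $\sum_j1/j=\infty$.
\end{proof}

\section{Continuity Properties in Infinite Dimensions}\label{sec:inf}

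By Theorem \ref{thm:lip}, the max algebra is the only member of our family for which the Lipschitz theorem holds in every dimension. We now show that it persists for a natural class of infinite dimensional operators. Some restriction is necessary, as M\"uller and Peperko \cite{MulPep} have shown that the max algebraic spectral radius is discontinuous on the space of bounded infinite matrices. They also give sufficient conditions for continuity in that setting.

Let $X$ be a compact metric space. A \emph{kernel} is a continuous function $a:X\times X\to\R_+$. It acts on the idempotent semimodule of nonnegative continuous functions by $(a\otimes f)(x)=\max_ya(x,y)f(y)$. See \cite{MalNus} for the spectral theory of operators of this type. We use the supremum norm and the product $(a\otimes b)(x,y)=\max_za(x,z)b(z,y)$, and define $\mu(\Psi)$ as in \eqref{eq:def} for nonempty compact sets $\Psi$ of kernels.

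The \emph{weight} of a path $x_0,\dots,x_m$ is $\prod_{s=1}^ma(x_{s-1},x_s)$. A closed path of length $m$ has weight at most $\mu(a)^m$, since it can be repeated. The reduction to a single matrix \cite{Gau,GMW} carries over. The pointwise maximum $S(\Psi)$ of $\Psi$ is a kernel by equicontinuity, and the kernel can be chosen separately at each step of a path, so
\begin{equation}\label{eq:S}
\mu(\Psi)=\mu(S(\Psi)),\qquad\|S(\Psi)-S(\Phi)\|\le\Hd(\Psi,\Phi).
\end{equation}

For $t>0$, let $N_a(t)$ be the least number of sets covering $X$ such that every function $a(\cdot,y)$ oscillates by at most $t/2$ on each set. This number is finite, and it takes over the role of the dimension.

\begin{lemma}\label{lem:ent}
Let $a,b$ be kernels and let $0<\lambda\le L$, with $\mu(a)\le\lambda$ and $\|a\|\le L$. Then
\[
\mu(b)\le\lambda+\Gamma\|a-b\|,\qquad\text{where}\quad
\Gamma=4^{N_a(\lambda)}\exp\Big(2\int_\lambda^LN_a(t)\,\frac{dt}t\Big).
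\]
\end{lemma}
\begin{proof}
We first show that every path $x_0,\dots,x_m$ has $a$-weight at most $\Gamma\lambda^m$. Write $w_s=a(x_{s-1},x_s)$. We form disjoint blocks of consecutive steps, working from left to right. A block starts at the first step $s$ after the preceding blocks for which $w_s>\lambda$. It ends at the largest $e\in\{s,\dots,m\}$ with $a(x_e,x_s)\geq w_s/2$, or at $e=s$ if there is no such index. We call $w_s$ the height of the block and $x_{s-1}$ its base.

If such an index exists, comparison with the closed path $x_s,\dots,x_e,x_s$ gives $w_s\cdots w_e\le2\lambda^{e-s+1}$. In either case, therefore,
\[
w_s\cdots w_e\le(2w_s/\lambda)\,\lambda^{e-s+1}.
\]
Steps outside the blocks have weight at most $\lambda$.

Apart from the next block, every later block has a base $x_k$ with $k>e$, so that $a(x_k,x_s)<w_s/2$. If $w_s>t$, then $x_k$ and $x_{s-1}$ cannot lie in the same set of a cover realising $N_a(t)$. Each set of the cover thus contains the bases of at most two blocks of height greater than $t$, and there are at most $2N_a(t)$ such blocks. It follows that
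\[
\sum_{\text{blocks}}\log\frac{2w_s}\lambda\le2N_a(\lambda)\log2+\int_\lambda^L2N_a(t)\,\frac{dt}t=\log\Gamma,
\]
which proves the bound on path weights.

Let $v(x)$ be the supremum of $\lambda^{-m}$ times the $a$-weight over all paths of length $m\geq0$ starting at $x$. Then $1\le v\le\Gamma$ and $a(x,y)v(y)\le\lambda v(x)$. Hence $b(x,y)v(y)\le(\lambda+\Gamma\|a-b\|)v(x)$. Multiplying these inequalities along a path gives the result.
\end{proof}

\begin{theorem}\label{thm:kerlip}
For every compact metric space $X$, the max algebraic JSR is locally Lipschitz continuous on the collection of compact sets $\Psi$ of kernels with $\mu(\Psi)>0$.
\end{theorem}
\begin{proof}
By \eqref{eq:S}, it is enough to consider single kernels near a kernel $a_0$ with $r=\mu(a_0)>0$. If $\|a-a_0\|\le r/16$, then $N_a(t)\le N_{a_0}(r/4)$ for all $t\geq r/2$. By Lemma \ref{lem:ent}, there is a constant $\Gamma_0$ such that
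\[
\mu(b)\le\max\{\mu(a),r/2\}+\Gamma_0\|a-b\|
\]
for all such $a$ and all $b$. Taking $b=a_0$ shows that $\mu(a)>r/2$ if, in addition, $\|a-a_0\|<r/(2\Gamma_0)$. On this neighbourhood, $\Gamma_0$ is a Lipschitz constant.
\end{proof}

The H\"older theorem, in contrast, fails even at smooth kernels.

\begin{example}\rm
Let $X=[0,1]$, and let $a$ be any kernel which is positive for $x<y$ and zero for $x\geq y$. A path of length $m$ with positive weight is increasing, so at least half of its steps have size at most $2/m$. Hence $\mu(a)=0$. For each $k$, the closed path $0,1/k,\dots,1,0$ gives $\mu(a+\varepsilon)\geq c_k\varepsilon^{1/(k+1)}$ with $c_k>0$. So $\mu$ is not H\"older continuous at $a$ of any order.
\end{example}

For Lipschitz kernels we can say exactly what takes its place. Equip $[0,1]^d$ with the $\ell^\infty$ metric, and let $\mathcal L_d$ be the set of kernels on it which take values in $[0,1]$ and are $1$-Lipschitz in each variable.

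\begin{theorem}\label{thm:log}
There are constants $c,C>0$, depending only on $d$, such that the following hold for all sufficiently small $r,\varepsilon>0$.
\begin{itemize}
\item[(i)] The best Lipschitz constant of $\mu$ on the compact sets $\Psi\subseteq\mathcal L_d$ with $\mu(\Psi)\geq r$ lies between $\exp(cr^{-d})$ and $\exp(Cr^{-d})$.
\item[(ii)] The supremum of $|\mu(\Psi)-\mu(\Phi)|$ over compact $\Psi,\Phi\subseteq\mathcal L_d$ with $\Hd(\Psi,\Phi)\le\varepsilon$ lies between $c(\log(1/\varepsilon))^{-1/d}$ and $C(\log(1/\varepsilon))^{-1/d}$.
\end{itemize}
\end{theorem}
\begin{proof}
As $S(\Psi)\in\mathcal L_d$, it is again enough to consider single kernels. For $a\in\mathcal L_d$ and $t\le1$ we have $N_a(t)\le\lceil2/t\rceil^d\le(3/t)^d$. With $C_0=4\cdot3^d$, Lemma \ref{lem:ent} gives
\[
\mu(b)\le\lambda+\exp(C_0\lambda^{-d})\|a-b\|\qquad\text{whenever }\mu(a)\le\lambda\le1,\ \lambda>0 .
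\]
The choice $\lambda=\mu(a)$ proves the upper bound in (i). For (ii), put $\lambda_0=(2C_0/\log(1/\varepsilon))^{1/d}$ and choose $\lambda=\max\{\mu(a),\lambda_0\}$. This gives $\mu(b)-\mu(a)\le\lambda_0+\sqrt\varepsilon$.

For the lower bounds, divide $[0,1]^d$ into $n=k^d$ congruent cubes with centres $z_1,\dots,z_n$. Put $h=1/(2k)$ and $\phi_i(x)=\max\{0,h-\|x-z_i\|_\infty\}$. To $A\in[0,1]^{n\times n}$ associate the kernel
\[
\hat A(x,y)=h^{-1}\max_{i,j}a_{ij}\phi_i(x)\phi_j(y),
\]
which lies in $\mathcal L_d$. At each point at most one $\phi_i$ is nonzero, and $\max\phi_i=\phi_i(z_i)=h$. It follows that $\mu(\hat A)=h\mu(A)$ and $\|\hat A-\hat B\|=h\|A-B\|$.

For (i), take $k=\lfloor1/(4r)\rfloor$, so that $h\geq2r$. The kernels associated with $Z(\gamma)$, $2^{-n}\le\gamma\le1$, have radius $h\gamma^{1/n}\geq r$. Differentiating at $\gamma=2^{-n}$ shows that the Lipschitz constant is at least $2^{n-1}/n$, which exceeds $\exp(cr^{-d})$ for small $r$.

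For (ii), take $k=\lceil(\log(1/\varepsilon))^{1/d}\rceil$, so that $\varepsilon^{1/n}\geq1/3$. The kernels associated with $Z(0)$ and $Z(\varepsilon)$ are within $\varepsilon$ of each other, and their radii are $0$ and $h\varepsilon^{1/n}\geq1/(6k)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

For nonnegative $n\times n$ matrices, the Lipschitz theorem of \cite{GMW} extends from $p=\infty$ down to $p=n$ and no further. The H\"older theorem holds for all $p\geq1$, with the exact modulus $\omega_p$ on $\K_L$. For continuous max algebraic kernels on compact spaces the roles are reversed, and it is the Lipschitz theorem that survives.

Our arguments rely on the order structure, and Example \ref{ex:sign} shows that Corollary \ref{cor:root} fails without it. We have not determined the exact modulus of continuity of the conventional JSR for arbitrary real or complex matrices. Nor do we know whether Theorem \ref{thm:sob} remains true for them when $p=1$.

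\end{document}
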